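\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\title{\bf Minimax bias-reduced linearization for cluster-robust variance estimation in fixed effects models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bias-reduced linearization (CR2) is designed to make a cluster-robust variance estimator exactly unbiased under a working covariance model, but it can fail completely when that model is wrong. The jackknife is never biased downward, but it is biased upward when the model is right. We give a closed-form, positive semidefinite estimator that is exactly unbiased under the working model, for arbitrary weights and fixed effects. Under every other within-cluster covariance structure, its expectation is at least a fraction $c$ of the true covariance matrix. We find the best fraction that a nonnegative quadratic estimator with this unbiasedness property can guarantee, for every number of clusters $m$ and every maximal leverage $h$, and our estimator attains it. The fraction is $1-h$ for arbitrary weights. For ordinary or generalized least squares it has three regimes, and equals $m(1-h)/(m-1)$ in the main one. The corresponding value for CR2 is zero whenever $h>1/m$. The working model may contain unknown parameters. We also show that the unbiasedness theorem of Pustejovsky and Tipton fails for some weighted regressions with cluster fixed effects, and we characterize when it holds.
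\end{abstract}

\section{INTRODUCTION}

Regression coefficients estimated from grouped data are usually reported with a cluster-robust variance estimator (CRVE; Liang and Zeger 1986). The standard example is a state-by-year panel with state and year effects, in which the errors of each state are serially correlated in an unknown way (Bertrand, Duflo, and Mullainathan 2004). If the states are few, or some are much more influential than others, the usual CRVE can be badly biased.

Bell and McCaffrey (2002) addressed this with bias-reduced linearization, or CR2, which adjusts the residuals so that the bias vanishes under a working model for the errors. Pustejovsky and Tipton (2018, henceforth PT) extended CR2 to models with arbitrary fixed effects. Their main result, Theorem 1, states that the extended estimator is exactly unbiased under a leave-one-cluster-out rank condition, provided that the error covariance is known up to a scalar. But one clusters precisely because the covariance is not known. Hansen (2025) showed that the worst-case downward bias of CR2 is 100\%, whereas a version of the jackknife is never biased downward. The jackknife pays for this by being biased upward under the working model.

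This paper determines how much of the jackknife's protection is compatible with exact unbiasedness. Theorem \ref{thm:main} gives a positive semidefinite estimator that improves on the theorem of PT in three ways. First, it is exactly unbiased for all weights, under a weaker rank condition. This includes weighted models in which the theorem of PT turns out to be false. Second, the working model may be a whole family of covariance matrices. Third, the bias is bounded when the working model is wrong. Theorem \ref{thm:sharp} shows that the bound is exactly minimax, for every number of clusters and every leverage. A by-product is an estimator that is never biased downward and has strictly smaller working-model bias than Hansen's jackknife, in every design with at least three clusters and leverage at most one half.

Several literatures are related. Estimators that are unbiased under unrestricted variances go back to Hartley, Rao, and Kiefer (1969). Recent versions include those of Kline, Saggio, and S{\o}lvsten (2020), Boot, Niccodemi, and Wansbeek (2022), Chen (2026), and Jing and Mikusheva (2026). They are not guaranteed to be nonnegative, and our results measure the cost of that guarantee. For independent observations, Chesher and Jewitt (1987) bounded the bias of standard estimators in terms of leverage, and Ahmed and Zaman (2014) minimized maximum bias within a class of Eicker--White estimators. Hartung (1981) studied nonnegative minimum-bias estimation of variance components. Harshaw, Middleton, and S\"avje (2021) and Yap (2026) treat the choice of a conservative quadratic variance estimator as a conic program. We share that viewpoint. To our knowledge, the closed-form estimator and the exact minimax values are new.

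The rest of this section fixes notation. Section \ref{sec:brl} presents the estimator and the main theorem, Section \ref{sec:opt} treats optimality, and Section \ref{sec:ex} gives two examples. Section \ref{sec:con} concludes. Proofs are in the appendices.

\subsection{Econometric framework}

We use the model of PT. There are $m\ge2$ clusters, and
\[
y_i=R_i\beta+S_i\gamma+T_i\mu+\epsilon_i,\qquad i=1,\dots,m.
\]
Here $R_i$ holds $r$ regressors of interest, $S_i$ holds fixed effects shared across clusters, and $T_i$ holds cluster-specific effects, with $T_iT_j'=0$ for $i\ne j$. Symbols without a subscript are stacked over clusters. The design $X=[R\ S\ T]$ is fixed and has full column rank. The errors have mean zero and are independent across clusters. Their covariance $\Sigma=\diag(\Sigma_1,\dots,\Sigma_m)$ may be any member of the cone $\cS$ of block-diagonal positive semidefinite matrices.

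The model is fit by weighted least squares (WLS) with fixed positive definite weights $W=\diag(W_1,\dots,W_m)$. For a $q\times r$ matrix $C$ of rank $q$, write $C\hat\beta=a'y$. The target is the $q\times q$ matrix
\[
V(\Sigma)=\mathrm{Var}(C\hat\beta)=a'\Sigma a=\sum_i a_i'\Sigma_ia_i .
\]

A \emph{working model} is a set $\cF\subseteq\cS$ that contains all multiples $\sigma^2\Phi$ of some positive definite $\Phi$. It is \emph{simple} if it contains nothing else, which is the case treated by PT. An estimator $\tilde V$ is \emph{quadratic} if its entries are quadratic forms in $y$, and \emph{nonnegative} if it is positive semidefinite for every $y$. It is \emph{exact} on $\cF$ if $\E\tilde V=V(\Sigma)$ for all $\Sigma\in\cF$ and all regression coefficients. Its \emph{floor} is the largest $c$ such that
\[
\E\tilde V\succeq c\,V(\Sigma)\qquad\text{for all }\Sigma\in\cS .
\]
Thus $1-c$ is the worst relative downward bias over all contrasts and covariance structures.

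Throughout, $\succeq$ is the positive semidefinite order and $\|\cdot\|$ is the spectral norm. We write $B^+$ for the Moore--Penrose inverse, $B^{+1/2}$ for its symmetric square root, $\delta_i$ for the $i$th unit vector, and $\one$ for a vector of ones.

\subsection{Existing estimators}

Let $H_X=X(X'WX)^{-1}X'W$ and $\hat\epsilon=(I-H_X)y$, and let $\Phi_i=D_i'D_i$ be the Cholesky factorization. The estimator of PT is
\[
V^{CR2}=\sum_i a_i'A_i\hat\epsilon_i\hat\epsilon_i'A_ia_i,\qquad A_i=D_i'B_i^{+1/2}D_i,
\]
where $B_i=D_i(I-H_X)_i\Phi(I-H_X)_i'D_i'$ and $(I-H_X)_i$ denotes the rows for cluster $i$. Their rank condition is equivalent to requiring that both $\beta$ and $\gamma$ remain identified when any one cluster is deleted.

For ordinary least squares (OLS), the jackknife of Hansen (2025) is
\[
V^{J}=\sum_iC(\hat\beta_{-i}-\hat\beta)(\hat\beta_{-i}-\hat\beta)'C',
\]
where $\hat\beta_{-i}$ is computed without cluster $i$.

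\section{BIAS-REDUCED LINEARIZATION WITH A GUARANTEE}\label{sec:brl}

\subsection{Two limitations of CR2}

\begin{prop}\label{prop:cr2}
(a) Suppose that the rank condition of PT holds and $\Sigma=\sigma^2\Phi$ with $\sigma^2>0$. Then $\E V^{CR2}\preceq V(\Sigma)$, with equality if and only if $T_i'W_ia_i=0$ for every $i$.

(b) Let $m\ge2$ and $1/m<h<1$, and take $W=\Phi=I$. There is a design with three regressors, in which every diagonal block of $H_X$ has norm at most $h$, with the following property. For some scalar contrast and some $\Sigma\in\cS$, we have $V(\Sigma)>0$ but $V^{CR2}=0$ almost surely.
\end{prop}

Appendix \ref{app:cr2} contains the proof. The condition in (a) holds if there are no cluster-specific effects, or if each $W_i$ is a multiple of the identity. Otherwise it can fail, so Theorem 1 of PT is incorrect as stated.

For a counterexample, give every cluster $n\ge2$ observations, its own intercept, and the single regressor $R_i=\delta_1$. Take $\Phi=I$ and $W_i=\diag(w,1,\dots,1)$. Under the working model,
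\begin{equation}\label{eq:counter}
\frac{\E V^{CR2}}{V(\Sigma)}=\frac{(w+n-1)^2}{n(w^2+n-1)}\qquad\text{for every }m\ge2 .
\end{equation}
The ratio is $4/5$ when $n=2$ and $w=3$, and it tends to $1/n$ as $w\to\infty$. The step that fails in the proof of PT is the claim that multiplication by $D_iW_i$ preserves the column space of $(I-H_X)_i$. This is separate from the error in their Theorem 2, which they have already corrected.

Part (b) shows that the complete downward bias found by Hansen (2025) occurs even when the leverage is arbitrarily close to its minimum, $1/m$.

\subsection{Absorption and leverage}

From now on we standardize by the working model. We replace $y$, $X$, $a$ and $\Sigma$ by $\Phi^{-1/2}y$, $\Phi^{-1/2}X$, $\Phi^{1/2}a$ and $\Phi^{-1/2}\Sigma\Phi^{-1/2}$. The target is unchanged, and $\Phi$ becomes $I$.

Let $\cX$ be the smallest subspace that contains $\col(X)$ and is mapped into itself by every member of $\cF$. Define $\cP$ in the same way from $\col(a)$. For a simple working model, $\cX=\col(X)$ and $\cP=\col(a)$. The invariance requirement is Kruskal's (1968) condition for ordinary and generalized least squares to coincide. We enlarge the design only to form residuals, and $\hat\beta$ is not altered.

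Let $Q$, $P$ and $E_i$ be the orthogonal projections onto $\cX^\perp$, onto $\cP$, and onto the coordinates of cluster $i$. Put
\[
e=Qy,\qquad Q_d=\sum_iE_iQE_i .
\]
The null space $\cT$ of $Q_d$ is spanned by the vectors in $\cX$ that are supported on a single cluster. These are the cluster-specific effects. Our only rank condition is
\begin{equation}\tag{L}
\col(a)\perp\cT .
\end{equation}
For a simple working model, (L) says that $C\beta$ remains identified when any one cluster is deleted. It is weaker than the condition of PT, because it asks nothing of the other coefficients.

To absorb the cluster-specific effects, let the columns of $Z$ be an orthonormal basis of $\cX\cap\cT^\perp$. This space is nonzero under (L), because $a'X\neq0$. Define
\[
G_i=Z_i'Z_i,\qquad h=\max_i\|G_i\| .
\]
We call $h$ the \emph{leverage}. Since $\sum_iG_i=I$, we have $h\ge1/m$. Since no nonzero vector in $\col(Z)$ is supported on one cluster, we have $h<1$.

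Finally, we call the weights \emph{aligned} if $\col(a)\subseteq\cX$. This holds whenever $W=\Phi^{-1}$, and in particular for OLS with an identity working model.

\subsection{The estimator}

Set $\theta=\min(1/m,\,1-h)$ if the weights are aligned, and $\theta=0$ otherwise. Define
\[
K=Q_d-\theta Q,\qquad \lambda=\|PK^+P\|,\qquad b=(P-\lambda^{-1}PK^+P)^{1/2}a .
\]
Each cluster contributes two adjusted scores, both $q$-vectors:
\[
s_i=(K^+a)_i'\,e_i,\qquad t_i=(Q_d^{+1/2}b)_i'\,e_i .
\]
The proposed estimator is
\begin{equation}\label{eq:est}
\hat V=\frac1\lambda J_\theta+\sum_it_it_i',\qquad
J_\theta=\sum_is_is_i'-\theta\Big(\sum_is_i\Big)\Big(\sum_is_i\Big)' .
\end{equation}
When $\theta=1/m$, $J_\theta$ is the sum of outer products of the centered scores. The adjustment $K^+$ is chosen so that, after centering, the error of each cluster enters its own score exactly as $a_i'\epsilon_i$. This property yields the floor. The factor $1/\lambda$ removes upward bias under the working model, and the second term, which has the form of CR2, supplies the remainder.

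To state the result, put $c=1/\{\lambda(1-\theta)\}$, which is computable from the design, and let
\begin{equation}\label{eq:cm}
c_m(h)=
\begin{cases}
\left[1+\dfrac{(m-1)(mh-1)^2}{m(m-2)h}\right]^{-1}, & m\ge3\text{ and }\dfrac1m\le h<\dfrac1{m-1},\\[3ex]
\dfrac{m(1-h)}{m-1}, & \dfrac1{m-1}\le h<1-\dfrac1m,\\[3ex]
\dfrac{1-h}{h}, & 1-\dfrac1m\le h<1 .
\end{cases}
\end{equation}

\begin{thm}\label{thm:main}
Assume (L). The estimator $\hat V$ is nonnegative and has the following properties.
\begin{itemize}
\item[(a)] It is exact on $\cF$.
\item[(b)] $\E\hat V\succeq c\,V(\Sigma)$ for every $\Sigma\in\cS$. If also $\Phi_0\preceq\Sigma\preceq\kappa\Phi_0$ for some $\Phi_0\in\cF$ and $\kappa\ge1$, then
\begin{equation}\label{eq:two}
\Big(c+\frac{1-c}{\kappa}\Big)V(\Sigma)\preceq\E\hat V\preceq\big(c+(1-c)\kappa\big)V(\Sigma).
\end{equation}
\item[(c)] $1-h\le c\le1$. If the weights are aligned, then $c\ge c_m(h)$.
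\item[(d)] Let $q=1$, and let $V^o=\sum_i(a_i'\epsilon_i)^2$ be the infeasible CRVE based on the true errors. Under the hypothesis of \eqref{eq:two},
\[
\E\big(\hat V^{1/2}-(V^o)^{1/2}\big)^2\le2h\kappa\,V(\Sigma).
\]
\end{itemize}
\end{thm}

Appendix \ref{app:main} contains the proof. The theorem places no restriction on cluster sizes or on the number of regressors, and it uses only second moments. By (b), $1-c$ measures how much the estimator relies on the working model. With aligned weights it is at most $(mh-1)/(m-1)$, so only leverage in excess of $1/m$ is costly. For example, with $m=15$ and $h=0.1$, no covariance structure can produce a downward bias above $3.6\%$, whereas the bias of CR2 can be $100\%$. Part (d) shows that $\hat V/V(\Sigma)\to1$ in probability whenever $V^o/V(\Sigma)$ does and $h\kappa\to0$.

The estimator can be computed after absorption, without matrices of the size of a cluster. With aligned weights and $h<1-\theta$, the proof gives
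\[
(K^+a)_i=Z_i\{(1-\theta)I-G_i\}^{-1}(I+\theta\Psi)^{-1}Z'a,\qquad
\Psi=\sum_iG_i\{(1-\theta)I-G_i\}^{-1}.
\]
Likewise $(Q_d^{+1/2}b)_i=Z_i(I-G_i)^{-1/2}Z'b$. Niccodemi et al.\ (2020) use a reduction of this kind for CR2.

\subsection{Comparison with the jackknife}

Hansen's jackknife omits Tukey's centering and the factor $(m-1)/m$, which can introduce downward bias. Both can be restored if the scores are adjusted by $K^+$.

\begin{cor}\label{cor:jack}
Consider OLS with the simple working model $\sigma^2I$. Assume (L), $m\ge3$ and $h\le1/2$. With $\bar s$ the mean of the $s_i$, let
\[
V^{C}=\frac{m-1}{m}\sum_i(s_i-\bar s)(s_i-\bar s)' .
\]
Then $\E V^C\succeq V(\Sigma)$ for every $\Sigma\in\cS$. If $\Sigma=\sigma^2I$ with $\sigma^2>0$, then $\E V^C\preceq V(\Sigma)/c_m(h)$ and $\E V^C\prec\E V^J$.
\end{cor}

Appendix \ref{app:jack} contains the proof. The last inequality is strict and holds design by design. With $m=15$ and $h=0.1$, the working-model bias of $V^C$ is at most $1/27$, while that of $V^J$ lies between $1/14$ and $1/9$.

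\section{OPTIMALITY}\label{sec:opt}

\subsection{The minimax value}

The constants in Theorem \ref{thm:main}(c) cannot be raised, even by estimators that are not of sandwich form or that are tailored to one contrast.

\begin{thm}\label{thm:sharp}
Take the simple working model $\sigma^2I$, and call an estimator a competitor if it is nonnegative, quadratic, and exact on this model. Let $m\ge2$ and $1/m\le h<1$.
\begin{itemize}
\item[(a)] There is an OLS problem with $m$ clusters, leverage $h$ and $q=1$, satisfying (L), in which every competitor has floor at most $c_m(h)$.
\item[(b)] There is a WLS problem of the same kind in which every competitor has floor at most $1-h$.
\item[(c)] Consider the problem in (b) with $c=1-h$, or the problem in (a) with $c=c_m(h)$ and $h$ in the middle regime of \eqref{eq:cm}. For every $\kappa\ge1$ there are $\Sigma_-,\Sigma_+\in\cS$, both between $I$ and $\kappa I$, such that every competitor satisfies
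\[
\frac{\E_{\Sigma_-}\tilde V}{V(\Sigma_-)}\le c+\frac{1-c}{\kappa},\qquad
\frac{\E_{\Sigma_+}\tilde V}{V(\Sigma_+)}\ge c+(1-c)\kappa .
\]
\item[(d)] In any problem where (L) fails, every competitor has floor zero.
\end{itemize}
\end{thm}

Appendix \ref{app:sharp} contains the proof. Together, Theorems \ref{thm:main} and \ref{thm:sharp} show that the best floor that can be guaranteed from $m$ and $h$ is exactly $c_m(h)$ for aligned weights and exactly $1-h$ for arbitrary weights. In the cases covered by (c), the single estimator \eqref{eq:est} minimizes the worst upward bias and the worst downward bias at every degree of misspecification $\kappa$. Part (d) shows that (L) cannot be weakened.

\subsection{The best floor for a given design}

A particular design may allow more than the minimax value. For a scalar contrast, the optimum is found by replacing the centering in \eqref{eq:est} with a general correlation matrix. In this subsection, $Q$ projects onto $\col(X)^\perp$ and (L) refers to $\cX=\col(X)$. Let $c^*(\Phi)$ be the largest floor among nonnegative quadratic estimators that are exact on $\{\sigma^2\Phi\}$. For an $m\times m$ matrix $\Gamma$, put
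\[
K_\Gamma=\sum_{i,j}\Gamma_{ij}E_iQE_j .
\]

\begin{thm}\label{thm:design}
Let $q=1$ and assume (L).
\begin{itemize}
\item[(a)] The optimum $c^*(I)$ is attained, and
\[
c^*(I)=\max_\Gamma\frac{a'a}{a'K_\Gamma^+a},
\]
where $\Gamma$ ranges over correlation matrices with $a\in\col(K_\Gamma)$.
\item[(b)] Let $\cL$ be a linear space of symmetric block-diagonal matrices containing $I$. Suppose that
\begin{equation}\label{eq:pos}
\Delta\in\cL\ \text{ and }\ Q\Delta Q\succeq0\quad\Longrightarrow\quad\Delta\succeq0 .
\end{equation}
Then there exist nonnegative quadratic estimators that are exact on all of $\cL\cap\cS$. The largest floor among them is $\inf\{c^*(\Phi):\Phi\in\cL,\ \Phi\succ0\}$.
\end{itemize}
\end{thm}

Appendix \ref{app:design} contains the proof. Part (a) gives $c^*(\Phi)$ for any $\Phi$ after standardization. Part (b) says that, under \eqref{eq:pos}, exactness on a whole linear family costs no more than exactness at its least favorable members. It is useful when enlarging the design to $\cX$ would leave too few residuals.

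\section{EXAMPLES}\label{sec:ex}

\subsection{Random effects with unknown correlation}

Imbens and Koles\'ar (2016) use the model $\Sigma_i=\sigma^2I+\tau^2\one\one'$. The theorem of PT covers it only if $\tau^2/\sigma^2$ is known. Suppose that the clusters have equal size, and let $\cF$ contain all such matrices. Then $\cX$ is spanned by the regressors and their cluster means, as in Mundlak (1978), and OLS weights are aligned.

If (L) holds for this augmented design, then $\hat V$ is exactly unbiased for every intra-cluster correlation, and the correlation is never estimated. If the random effects model is false, $\hat V$ still has floor at least $c_m(h)$, where $h$ is the leverage of the augmented design.

\subsection{Panels with unknown serial covariance}

Consider one coefficient in a possibly unbalanced panel with state and year effects, satisfying (L). As the working model, let each $\Sigma_i$ be the relevant submatrix of a single unknown covariance matrix $\Omega$ over years.

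Remove the state effects by applying orthonormal within-state contrasts $O_i'$, where $O_i$ has zero rows for unobserved years. The family $\cL$ then consists of the matrices $\Delta=\diag(O_i'\Omega O_i)$ with $\Omega$ symmetric. Condition \eqref{eq:pos} holds if at least $r+2$ states are observed in all years. Indeed, given $g\perp\one$, choose a nonzero vector $\omega$ supported on those states with $\sum_i\omega_i=0$ and $\sum_i\omega_ig'R_i=0$. The vector $v$ with blocks $\omega_iO_i'g$ is orthogonal to the design, and $v'\Delta v=\|\omega\|^2g'\Omega g$. So $Q\Delta Q\succeq0$ makes $\Omega$ positive semidefinite on $\one^\perp$, which gives $\Delta\succeq0$. Theorem \ref{thm:design}(b) therefore provides a nonnegative estimator that is exactly unbiased under every common serial covariance.

The optimal floor has a simple lower bound. For each $i$, regress $a_i'y_j$ on an intercept and $a_i'R_j$, using the years in which state $i$ is observed and the states $j$ observed in all of them. Let $\eta_i$ and $\rho_i$ be the residual and the leverage of state $i$ in this regression, and suppose that all $\rho_i<1$. The HC2 correction of MacKinnon and White (1985), applied to these regressions, gives $\sum_i\eta_i^2/(1-\rho_i)$. The mean of its $i$th term is a convex combination of the numbers $a_i'\Sigma_ja_i$, with weight $1-\rho_i$ on $j=i$. This estimator is therefore exact on the family and has floor at least $1-\max_i\rho_i$.

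\section{CONCLUSION}\label{sec:con}

A cluster-robust variance estimator can be nonnegative and exactly unbiased under a working model while also having bounded downward bias under every other covariance structure. We have found the best such bound as a function of the number of clusters and the leverage, together with a closed-form estimator that attains it. The estimator also removes a bias of CR2 in weighted fixed effects models that does not vanish as clusters are added.

Our results have three limits. They treat the weights as fixed, and so do not cover feasible generalized least squares. Optimality is proved among quadratic estimators. Finally, they concern variance estimation and do not establish the finite-sample size of any test. Because $\hat V$ is quadratic, the degrees-of-freedom approximations of Bell and McCaffrey and of PT can be applied to it, but their accuracy remains to be studied.

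\section*{REFERENCES}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Ahmed, M., and A. Zaman. 2014. ``A minimax bias estimator for OLS variances under heteroskedasticity.'' arXiv:1405.0716.

Bell, R. M., and D. F. McCaffrey. 2002. ``Bias reduction in standard errors for linear regression with multi-stage samples.'' \emph{Survey Methodology} 28: 169--81.

Bertrand, M., E. Duflo, and S. Mullainathan. 2004. ``How much should we trust differences-in-differences estimates?'' \emph{Quarterly Journal of Economics} 119: 249--75.

Boot, T., G. Niccodemi, and T. Wansbeek. 2022. ``Unbiased estimation of the OLS covariance matrix when the errors are clustered.'' arXiv:2206.09644.

Chen, Y. 2026. ``Robust variance estimation in linear regression: A projection-geometry perspective.'' arXiv:2609.01804.

Chesher, A., and I. Jewitt. 1987. ``The bias of a heteroskedasticity consistent covariance matrix estimator.'' \emph{Econometrica} 55: 1217--22.

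Hansen, B. E. 2025. ``Jackknife standard errors for clustered regression.'' \emph{Review of Economic Studies}, forthcoming.

Harshaw, C., J. A. Middleton, and F. S\"avje. 2021. ``Optimized variance estimation under interference and complex experimental designs.'' arXiv:2112.01709.

Hartley, H. O., J. N. K. Rao, and G. Kiefer. 1969. ``Variance estimation with one unit per stratum.'' \emph{Journal of the American Statistical Association} 64: 841--51.

Hartung, J. 1981. ``Nonnegative minimum biased invariant estimation in variance component models.'' \emph{Annals of Statistics} 9: 278--92.

Imbens, G. W., and M. Koles\'ar. 2016. ``Robust standard errors in small samples: Some practical advice.'' \emph{Review of Economics and Statistics} 98: 701--12.

Jing, B., and A. Mikusheva. 2026. ``Variance estimation with multi-way clustering and many regressors.'' arXiv:2612.28905.

Kline, P., R. Saggio, and M. S{\o}lvsten. 2020. ``Leave-out estimation of variance components.'' \emph{Econometrica} 88: 1859--98.

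Kruskal, W. 1968. ``When are Gauss--Markov and least squares estimators identical? A coordinate-free approach.'' \emph{Annals of Mathematical Statistics} 39: 70--75.

Liang, K.-Y., and S. L. Zeger. 1986. ``Longitudinal data analysis using generalized linear models.'' \emph{Biometrika} 73: 13--22.

MacKinnon, J. G., and H. White. 1985. ``Some heteroskedasticity-consistent covariance matrix estimators with improved finite sample properties.'' \emph{Journal of Econometrics} 29: 305--25.

Mundlak, Y. 1978. ``On the pooling of time series and cross section data.'' \emph{Econometrica} 46: 69--85.

Niccodemi, G., R. Alessie, V. Angelini, J. Mierau, and T. Wansbeek. 2020. ``Refining clustered standard errors with few clusters.'' Working paper, University of Groningen.

Pustejovsky, J. E., and E. Tipton. 2018. ``Small-sample methods for cluster-robust variance estimation and hypothesis testing in fixed effects models.'' \emph{Journal of Business \& Economic Statistics} 36: 672--83. We refer to the corrected version, arXiv:1601.01981.

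Yap, L. 2026. ``Variance estimation with dependence and heterogeneous means.'' arXiv:2603.11497.

\endgroup

\appendix

\section{Proof of Proposition \ref{prop:cr2}}\label{app:cr2}

\paragraph{Part (a).} The null space of $(I-H_X)'$ is $W\col(X)$. Hence $v$ is orthogonal to the columns of $(I-H_X)_i$ if and only if $W_i^{-1}v$, extended by zeros to the other clusters, lies in $\col(X)$. By the rank condition, this means $v\in W_i\col(T_i)$. Therefore
\[
\col(B_i)=D_i\col\{(I-H_X)_i\}=D_i\{v:T_i'W_iv=0\}.
\]
Let $\Pi_i=B_i^{+1/2}B_iB_i^{+1/2}$, the orthogonal projection onto this space. Then
\[
V(\sigma^2\Phi)-\E V^{CR2}=\sigma^2\sum_ia_i'D_i'(I-\Pi_i)D_ia_i .
\]
Each term is positive semidefinite, and it vanishes exactly when $T_i'W_ia_i=0$.

In the counterexample, $a_i$ is proportional to $(n-1,-1,\dots,-1)'$, and $I-\Pi_i$ projects onto $(w,1,\dots,1)'$. The ratio is thus $1-(n-1)(w-1)^2/\{n(w^2+n-1)\}$, which equals \eqref{eq:counter}.

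\paragraph{Part (b).} The functions $1$, $\sqrt{x}$ and $x/\sqrt{1-x}$ are analytic and linearly independent on $(0,1)$, hence independent on every subinterval. So there are points $x_1,x_2,x_3$, arbitrarily close to $1/m$, and a vector $v\in\mathbb R^3$ with
\[
\sum_kv_k=1,\qquad\sum_kv_k\sqrt{x_k}=0,\qquad\sum_k\frac{v_kx_k}{\sqrt{1-x_k}}=0 .
\]
Take $X_i=G_i^{1/2}$, where $G_2=\dots=G_m=\diag(x_1,x_2,x_3)$ and $G_1=I-(m-1)G_2$. Then $X'X=I$, and $0\prec G_i\preceq hI$ if the $x_k$ are close enough to $1/m$.

Let $C=\one'$, so that $a=X\one$. Let $\epsilon_1=\zeta G_1^{-1/2}v$ with $\zeta$ standard normal, and let the other errors be zero. Then $a'\epsilon=\zeta$, so $V(\Sigma)=1$. The residuals are $\hat\epsilon_1=(I-G_1)\epsilon_1$ and $\hat\epsilon_j=-\zeta G_j^{1/2}v$ for $j\ge2$, and $A_i=(I-G_i)^{-1/2}$. Hence
\[
a_1'A_1\hat\epsilon_1=\zeta\sqrt{m-1}\sum_kv_k\sqrt{x_k}=0,\qquad
a_j'A_j\hat\epsilon_j=-\zeta\sum_k\frac{v_kx_k}{\sqrt{1-x_k}}=0,
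\]
and $V^{CR2}=0$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Each $\Sigma\in\cF$ is symmetric and block diagonal, and it leaves $\cX$ and $\cP$ invariant. It therefore commutes with $Q$, $P$ and every $E_i$, and with all matrices formed from these by sums, products, Moore--Penrose inverses and square roots. Also, $e=Q\epsilon$. We begin with a lemma that is used again later.

\begin{lem}\label{lem}
Let $\Gamma\succeq0$ be $m\times m$ with all diagonal entries equal to $d>0$, and suppose that $\col(a)\subseteq\col(K_\Gamma)$. Put $z=K_\Gamma^+a$, $s_i=z'E_iQy$ and $J=\sum_{i,j}\Gamma_{ij}s_is_j'$.
\begin{itemize}
\item[(i)] If $y$ is supported on cluster $j$, then $\sum_i\Gamma_{ij}s_i=a'y$.
\item[(ii)] $\E J\succeq V(\Sigma)/d$ for all $\Sigma\in\cS$.
\item[(iii)] $\E J=a'K_\Gamma^+\Sigma a$ for all $\Sigma\in\cF$.
\end{itemize}
\end{lem}

\begin{proof}
If $y=E_jy$, then $\sum_i\Gamma_{ij}s_i=z'K_\Gamma y=a'y$, which is (i).

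For (ii), it suffices to take $q=1$, since we may replace $a$ by $ax$ for any $x\in\mathbb R^q$. Write $s=(s_1,\dots,s_m)'$. For $y$ supported on cluster $j$, part (i) and the Cauchy--Schwarz inequality give
\[
(a'y)^2=(\delta_j'\Gamma s)^2\le d\,s'\Gamma s=d\,J(y).
\]
Because $J$ is a quadratic form and the clusters are uncorrelated, $\E J=\sum_j\E J(E_j\epsilon)\ge\sum_ja_j'\Sigma_ja_j/d$.

For (iii), commutation gives $\E J=z'K_\Gamma\Sigma z=a'K_\Gamma^+\Sigma a$.
\end{proof}

We apply the lemma with $\Gamma=I-\theta\one\one'$. Then $0\preceq\Gamma\preceq I$, $d=1-\theta$, $K_\Gamma=K$ and $J=J_\theta$. In particular, $J_\theta$ is nonnegative.

\paragraph{The range condition and a bound on $\lambda$.} The space $\cT^\perp=\col(Q_d)$ is invariant under $\cF$, so (L) gives $\cP\subseteq\cT^\perp$. With aligned weights, it gives $\cP\subseteq\col(Z)$. The projection onto $\cT^\perp$ is $ZZ'+Q$, and it is block diagonal. Taking diagonal blocks yields
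\begin{equation}\label{eq:Qd}
Q_d=ZZ'+Q-\diag(Z_iZ_i').
\end{equation}
The last matrix has norm $h$, and its range lies in $\cT^\perp$. Hence
\[
K\succeq(1-h)ZZ'+(1-h-\theta)Q\succeq(1-h)P
\]
for either choice of $\theta$. It follows that $\cP\subseteq\col(K)$. Thus Lemma \ref{lem} applies, $\lambda>0$, and $\hat V$ is well defined and nonnegative.

For a unit vector $v\in\cP$ and $x=K^+v$,
\[
v'K^+v=x'Kx\ge(1-h)\|Px\|^2\ge(1-h)(v'K^+v)^2 .
\]
Therefore
\begin{equation}\label{eq:lam}
\lambda\le1/(1-h).
\end{equation}

\paragraph{Part (a).} Let $\Sigma\in\cF$. Since $\col(b)\subseteq\cP\subseteq\col(Q_d)$, commutation gives
\[
\E\sum_it_it_i'=b'Q_d^{+1/2}Q_d\Sigma Q_d^{+1/2}b=b'\Sigma b=a'\Sigma a-\lambda^{-1}a'K^+\Sigma a .
\]
By Lemma \ref{lem}(iii), adding $\lambda^{-1}\E J_\theta$ gives $a'\Sigma a$.

\paragraph{Part (b).} The first claim follows from Lemma \ref{lem}(ii) and $\hat V\succeq J_\theta/\lambda$. Taking $\Sigma=I$ and using (a) shows that $c\le1$.

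The map $\Sigma\mapsto\E\hat V-cV(\Sigma)$ is linear and takes positive semidefinite values on $\cS$, so it is monotone. Its value at $\Phi_0$ is $(1-c)V(\Phi_0)$. Its value at $\Sigma$ therefore lies between $(1-c)V(\Phi_0)$ and $(1-c)\kappa V(\Phi_0)$. Since $V(\Sigma)/\kappa\preceq V(\Phi_0)\preceq V(\Sigma)$, we obtain \eqref{eq:two}.

\paragraph{Part (c).} By \eqref{eq:lam}, $c\ge(1-h)/(1-\theta)\ge1-h$. With aligned weights, $(1-h)/(1-\theta)$ equals $c_m(h)$ in the last two regimes of \eqref{eq:cm}. It remains to treat the first regime.

Whenever $h<1-\theta$, \eqref{eq:Qd} shows that $K$ acts on $\cT^\perp$ as $D+\theta ZZ'$, where $D=(1-\theta)I-\diag(Z_iZ_i')\succ0$. Put
\[
\phi(x)=\frac{x}{1-\theta-x},\qquad \Psi=Z'D^{-1}Z=\sum_i\phi(G_i).
\]
Then $KD^{-1}Z=Z(I+\theta\Psi)$, so
\begin{equation}\label{eq:wood}
K^+Z=D^{-1}Z(I+\theta\Psi)^{-1},\qquad Z'K^+Z=(\Psi^{-1}+\theta I)^{-1}.
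\end{equation}

In the first regime $\theta=1/m$. Because $\sum_iG_i=I$, the eigenvalues of each $G_i$ lie in $[\ell,h]$, where $\ell=1-(m-1)h>0$. On this interval the convex function $\phi$ is at most an affine function $\bar\phi$ that agrees with it at the endpoints. Since $1/m=\{(m-1)h+\ell\}/m$,
\[
\Psi\preceq\sum_i\bar\phi(G_i)=m\bar\phi(1/m)I=fI,\qquad f=(m-1)\phi(h)+\phi(\ell).
\]
By \eqref{eq:wood}, $\lambda\le(1/f+1/m)^{-1}$. Direct calculation gives
\[
m+f=\frac{m^2(m-1)(m-2)h}{m(m-2)^2h-(m-1)(mh-1)^2}.
\]
Hence
\begin{equation}\label{eq:f}
\frac1c\le\frac{m-1}{m}\Big(\frac1f+\frac1m\Big)^{-1}=(m-1)-\frac{m(m-1)}{m+f}=\frac1{c_m(h)} .
\end{equation}

\paragraph{Part (d).} We have $\|\Gamma s\|^2\le s'\Gamma s\le\lambda\hat V$. By the Cauchy--Schwarz inequality,
\[
\big(\hat V^{1/2}-(V^o)^{1/2}\big)^2\le\hat V+V^o-2\lambda^{-1/2}\sum_j(\Gamma s)_j\,a_j'\epsilon_j .
\]
The right side is thus a nonnegative quadratic form in $\epsilon$. By (a) and Lemma \ref{lem}(i), its mean under $\Phi_0$ is $2(1-\lambda^{-1/2})V(\Phi_0)$. Its mean under $\Sigma$ is at most $\kappa$ times this. Finally, $V(\Phi_0)\le V(\Sigma)$, and $1-\lambda^{-1/2}\le1-\sqrt{1-h}\le h$ by \eqref{eq:lam}. \qed

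\section{Proof of Corollary \ref{cor:jack}}\label{app:jack}

Here $\theta=1/m$ and $V^C=(1-\theta)J_\theta$. The first claim is Lemma \ref{lem}(ii). The second follows from $V^C\preceq\hat V/c$ and Theorem \ref{thm:main}.

For the third, we first check that $V^J=J_0$. Let $\hat\alpha$ be the full OLS coefficient vector, let $\hat\alpha_{-i}$ be any least squares solution without cluster $i$, and put $\tilde e_i=y_i-X_i\hat\alpha_{-i}$. The normal equations give $X'X(\hat\alpha-\hat\alpha_{-i})=X_i'\tilde e_i$. Hence $e_i=Q_{ii}\tilde e_i$ and $C(\hat\beta-\hat\beta_{-i})=a_i'\tilde e_i$. By (L), the latter equals $a_i'Q_{ii}^+e_i$, which is $s_i$ for $\theta=0$.

Now let $\theta$ vary over $[0,1/m]$. By Lemma \ref{lem}(iii) and \eqref{eq:wood}, under $\Sigma=\sigma^2I$,
\[
\E\{(1-\theta)J_\theta\}=\sigma^2a'Z\,\Xi^{-1}Z'a,\qquad\Xi=\frac{\Psi^{-1}+\theta I}{1-\theta}.
\]
Since $Z'a$ has rank $q$, it suffices to show that $\Xi$ is strictly increasing in $\theta$. From $\partial\phi/\partial\theta=(\phi+\phi^2)/(1-\theta)$ we obtain
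\[
(1-\theta)^2\frac{d\Xi}{d\theta}=I-\Psi^{-1}\Big\{\sum_i\phi(G_i)^2\Big\}\Psi^{-1}.
\]
Bounding $\phi$ below by its tangent at $1/m$ gives $\Psi\succeq(1-\theta-1/m)^{-1}I$. For $\theta<1/m$,
\[
\phi(h)\le\phi(1/2)=(1-2\theta)^{-1}<(1-\theta-1/m)^{-1}.
\]
Thus $\sum_i\phi(G_i)^2\preceq\phi(h)\Psi\prec\Psi^2$, and the derivative is positive definite. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

A scalar competitor has the form $\tilde V=y'My$ with $M\succeq0$. Exactness for all coefficients forces $MX=0$ and $\tr M=a'a$. In particular, $M=QMQ$. Let $U=[u_1\cdots u_m]$, where $u_i$ is supported on cluster $i$. Then $UU'\in\cS$, and
\begin{equation}\label{eq:dual}
\E_{UU'}\tilde V=\tr(MQUU'Q)\le a'a\,\|U'QU\|,\qquad V(UU')=\sum_i(a'u_i)^2 .
\end{equation}
Each design below has $X=R$, $X'X=I$ and $\max_i\|X_i'X_i\|=h<1$. Hence $\cT=\{0\}$, condition (L) holds, and we may take $Z=X$. In part (a) we use $C=\one'$, so that $a=X\one$.

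\paragraph{Part (a), last regime.} Take one regressor and one observation per cluster, with $X_1^2=h$ and $X_i^2=(1-h)/(m-1)$ for $i\ge2$. Let $u_1=\delta_1$, and let the other $u_i$ be zero. By \eqref{eq:dual}, the floor is at most $(1-h)/h$.

\paragraph{Part (a), middle regime.} Here $m\ge3$. Put $c=m(1-h)/(m-1)<1$ and $\Pi=I-\one\one'/m$. Let $g_i$ be the $i$th column of $(I-c\Pi)^{1/2}$. Then
\[
\|g_i\|^2=h,\qquad g_i'\one=1,\qquad g_i\in\mathrm{span}(\one,\delta_i).
\]
The projection onto $\mathrm{span}(\one,\delta_i)^\perp$ is $\Pi_i=\Pi-\frac m{m-1}\Pi\delta_i\delta_i'\Pi$, and $\sum_i\Pi_i=\frac{m(m-2)}{m-1}\Pi$. Define the $(m+1)\times m$ blocks
\[
X_i=\begin{pmatrix}g_i'\\[.5ex] \sqrt{\frac{1-h}{m-2}}\;\Pi_i\end{pmatrix}.
\]
Then $X'X=(I-c\Pi)+c\Pi=I$. The nonzero eigenvalues of $X_i'X_i$ are $h$ and $(1-h)/(m-2)$, and the latter is at most $h$ because $h\ge1/(m-1)$.

Let $u_i$ select the first observation of cluster $i$. Then $U'X=(I-c\Pi)^{1/2}$, so $U'QU=c\Pi$. We therefore have
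\begin{equation}\label{eq:ext}
U'U=I,\qquad a=U\one,\qquad\|U'QU\|=c .
\end{equation}
By \eqref{eq:dual}, the floor is at most $c$.

\paragraph{Part (a), first regime.} Take $\theta=1/m$, and let $\ell$, $\phi$ and $f$ be as in Appendix \ref{app:main}. Let $X_i=G_i^{1/2}$, where $G_i=hI-(h-\ell)\delta_i\delta_i'$ is $m\times m$. Then $X'X=I$ and $\Psi=fI$. Put $z=K^+a$ and $u_i=E_iz$. By \eqref{eq:wood},
\[
a'z=\frac{a'a}{1/f+1/m},\qquad X_i'z_i=\frac{\phi(G_i)\one}{1+f/m}.
\]
The construction is invariant under simultaneous permutations of clusters and coordinates. Hence $a'u_i=a'z/m$, and $U'QU$ has a common diagonal entry and a common off-diagonal entry. The off-diagonal entry is $-(X_i'z_i)'(X_j'z_j)$, which is negative. The largest eigenvalue of $U'QU$ is therefore its eigenvalue on $\one^\perp$:
\[
\|U'QU\|=\frac{\tr(\Pi U'QU)}{m-1}=\frac{z'Kz}{m-1}=\frac{a'z}{m-1}.
\]
By \eqref{eq:dual} and the identity in \eqref{eq:f}, the floor is at most $\frac m{m-1}(1/f+1/m)=c_m(h)$.

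\paragraph{Part (b).} Let $X_i$ be the $m\times m$ diagonal matrix with $\sqrt h$ in position $i$ and $\sqrt{(1-h)/(m-1)}$ in the other positions. Let $u_i$ select observation $i$ of cluster $i$. Then $U'X=\sqrt h\,I$ and $U'QU=(1-h)I$.

The vector $x_i=X_i\one$ has unit length, and $\delta_i'x_i=\sqrt h$. Hence
\[
W_i=h^{-1/2}\delta_i\delta_i'+I-x_ix_i'
\]
is positive definite and satisfies $W_ix_i=\delta_i$. It follows that $WX\one=U\one$ and $X'WX\one=\sqrt h\,\one$. For $C=\sqrt h\,\one'$ we obtain $a=WX(X'WX)^{-1}C'=U\one$. Thus \eqref{eq:ext} holds with $c=1-h$, and \eqref{eq:dual} gives the claim.

\paragraph{Part (c).} Under \eqref{eq:ext}, $UU'$ is a projection that fixes $a$, and $\tr(MUU')\le c\,a'a$. Take
\[
\Sigma_-=I+(\kappa-1)UU',\qquad\Sigma_+=\kappa I-(\kappa-1)UU' .
\]
For the first, $V(\Sigma_-)=\kappa a'a$ and $\E\tilde V\le\{1+(\kappa-1)c\}a'a$. For the second, $V(\Sigma_+)=a'a$ and $\E\tilde V\ge\{\kappa-(\kappa-1)c\}a'a$.

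\paragraph{Part (d).} If (L) fails, some $v\in\col(X)$ is supported on one cluster and has $a'v\ne0$. After passing to a scalar contrast, $\Sigma=vv'$ gives $V(\Sigma)>0$ and $\E\tilde V=v'Mv=0$. \qed

\section{Proof of Theorem \ref{thm:design}}\label{app:design}

For $c\ge0$, define
\[
\mathcal M_c=\{M\succeq0:\ MX=0,\ M_{ii}\succeq c\,a_ia_i'\text{ for all }i\}.
\]
The estimator $y'My$ is nonnegative, is exact on $\{\sigma^2\Phi\}$, and has floor at least $c$ if and only if $M\in\mathcal M_c$ and $\tr(M\Phi)=a'\Phi a$. For $\Phi\succ0$, these pairs $(M,c)$ form a compact set. So $c^*(\Phi)$ is attained, and it is positive by Theorem \ref{thm:main}.

\paragraph{Part (a).} Let $\Gamma$ be a correlation matrix with $a\in\col(K_\Gamma)$. By Lemma \ref{lem}, the estimator $(a'a/a'K_\Gamma^+a)J$ is exact and has floor at least $a'a/a'K_\Gamma^+a$.

Conversely, let $c=c^*(I)$, and take $M\in\mathcal M_c$ with $\tr M=a'a$. Write $M=LL'$, so that $QL=L$, and let $L_i$ be the rows of $L$ for cluster $i$. Since $L_iL_i'\succeq c\,a_ia_i'$, there are vectors $x_i$ with $\|x_i\|\le1$ and $L_ix_i=\sqrt c\,a_i$. After appending a zero column to $L$, we may take $\|x_i\|=1$. Then $\Gamma_{ij}=x_i'x_j$ defines a correlation matrix.

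For any vector $v$, put $Y=\sum_iE_ivx_i'$. The Cauchy--Schwarz inequality gives
\[
c\,(v'a)^2=\{\tr(L'QY)\}^2\le\tr(L'L)\,\tr(Y'QY)=a'a\;v'K_\Gamma v .
\]
Taking $v$ in the null space of $K_\Gamma$ shows that $a\in\col(K_\Gamma)$. Taking $v=K_\Gamma^+a$ then gives $c\le a'a/a'K_\Gamma^+a$.

\paragraph{Part (b).} Let $c$ be the stated infimum. No nonnegative quadratic estimator that is exact on $\cL\cap\cS$ can have a larger floor. For each positive definite $\Phi\in\cL$, there is $M_\Phi\in\mathcal M_c$ with $\tr(M_\Phi\Phi)=a'\Phi a$.

Project $\mathcal M_c$ orthogonally onto $\cL$, using the trace inner product. The image is nonempty and convex. It is also closed. Indeed, the projection preserves the trace because $I\in\cL$, and the members of $\mathcal M_c$ with trace at most a given number form a compact set.

It suffices to show that the image contains the projection of $aa'$. If it does not, strict separation gives $\Delta\in\cL$ and $\eta>0$ such that
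\[
\tr(M\Delta)\ge a'\Delta a+\eta\qquad\text{for all }M\in\mathcal M_c .
\]
The set $\mathcal M_c$ is closed under adding $Qvv'Q$, for any $v$. Hence $Q\Delta Q\succeq0$, and $\Delta\succeq0$ by \eqref{eq:pos}. Choose $0<\tau<\eta/a'a$ and put $\Phi=\Delta+\tau I$. This is a positive definite member of $\cL$, and $\tr(M\Phi)>a'\Phi a$ for all $M\in\mathcal M_c$. That contradicts the existence of $M_\Phi$. \qed

\end{document}
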